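# Covariates That Do Not Affect the Target Can Still Cause a Curse of Dimensionality in Functional Sequential Treatment Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policy maker assigns one of two treatments to each of $n$ sequentially arriving individuals and ranks the treatments by a functional of the outcome distribution given $d$ covariates. For conditional cdfs that are $\gamma$-Hölder in the covariates, $\gamma\le 1$, Kock, Preinerstorfer and Veliyev obtain regret $n^{1-\gamma/(2\gamma+d)}$ up to a logarithmic factor. We ask how much is gained by knowing that, under each treatment, the functional does not depend on the covariates. For the mean, the exponent drops to $1/2$. We show that it does not drop at all for the Schutz coefficient and the poverty gap (with no bound on the outcome density), or for the headcount ratio (with outcome densities between $1/2$ and $2$). Both poverty measures are taken with a relative poverty line. The lower bound holds for uniform covariates, and even if every conditional distribution is a mixture of three known distributions, which may depend on $n$. For mixtures of two distributions, regret $O(\sqrt{n\log n})$ is attainable for every Lipschitz functional. The known exponents under a margin condition also remain optimal when one treatment has a constant value and the other is completely known.

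**JEL Classification:** C14, C18, I32.

**Keywords:** Sequential Treatment Allocation, Minimax Lower Bounds, Inequality and Poverty Measures, Moment Matching.

## 1 Introduction

Suppose a policy maker compares two programs by the poverty rate they produce, and knows that under each program this rate is the same for every type of individual. Then the same program is best for everyone, and the choice depends on two unknown numbers. This looks like a problem without covariates.

Kock, Preinerstorfer and Veliyev (2018), henceforth KPV, study the Functional Sequential Allocation (FSA) policy for such distributional targets. Without covariates its regret is $O(\sqrt{n\log n})$. With $d$ covariates and $\gamma$-Hölder conditional cdfs it is $O(n^{1-\varrho}\sqrt{\log n})$, where

$$\varrho:=\frac{\gamma}{2\gamma+d}.$$

They show that the exponent $1-\varrho$ is optimal, using distributions in which the best treatment changes rapidly with the covariates. In their Section 5.3 they warn against discarding covariates that are not known to be irrelevant. This leaves open how far their bound can be improved when the covariates are known to be irrelevant *for the target*.

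We show that for several of their examples the exponent cannot be improved at all. In Theorem 3.2 one treatment is completely known, and the functional of the other is a constant that takes one of two known values. Nevertheless, for every $\eta>0$, the maximal regret of every policy eventually exceeds $n^{1-\varrho-\eta}$. Appendix A shows that this applies to the Schutz coefficient, the associated welfare measure, the poverty gap and the headcount ratio, on domains specified there.

The conditional distributions in the lower bound are mixtures of three known distributions. Proposition 3.1 shows that two never suffice. Theorem 3.3 extends the lower bound to the margin condition and to the number of suboptimal assignments. Theorem 3.4 gives a single Lipschitz functional for which three possible outcomes are enough.

These results follow from a testing bound, Theorem 4.1, which also has a consequence for estimation. To estimate a constant conditional mean absolute deviation in the Hölder model, one may discard all observations outside one small cube of covariates without changing the minimax exponent (Corollary 4.2).

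### 1.1 Related literature

First, our work concerns nonparametric bandits with covariates. The lower bounds of Rigollet and Zeevi (2010), KPV, and Kock, Preinerstorfer and Veliyev (2020) hide an independent sign in each of many cells, and the sign determines the best treatment there. They therefore say nothing about constant values. For the mean, smoother value functions lead to smaller regret (Hu, Kallus and Mao, 2022). Kock, Preinerstorfer and Veliyev (2020) show that ignoring covariates gives linear regret whenever each treatment is strictly best on a set of positive probability. Theorem 3.2 concerns the opposite case, and applies to all policies.

Second, the closest estimation problem is that of a constant conditional variance. For $\gamma\le1$ its minimax rate is $n^{-1/2}\vee n^{-4\gamma/(4\gamma+d)}$; see Robins et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026). Constancy thus gives a polynomial improvement over $n^{-\varrho}$ in that problem. To our knowledge, it was not known that the improvement can disappear entirely.

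Third, moment matching is a standard tool for nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). There the target is an average over the covariates, and the priors consist of independent bumps or coordinates. We must instead keep the functional exactly constant, also where the conditional distribution passes from one local value to another. Shen et al. (2020) and Kennedy et al. (2024) avoid such transitions by using covariate densities that vanish on them, which KPV's assumptions exclude. For the variance, Aronow and Lopatto (2026) use weights whose squares sum to one and absorb signed corrections into their priors.

Our construction also begins with signed weights, but obtains them differently. We make them positive by an argument from control theory due to Krener (1974). We then compare the two likelihoods using Dobrushin's (1996) induction for zero-free regions (see also Scott and Sokal, 2005) and Barvinok's (2016) truncation of the logarithm.

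## 2 Sequential treatment allocation with constant values

### 2.1 Notation

Let $D_{cdf}$ be the set of cdfs of distributions on $[0,1]$, with the supremum distance $\|\cdot\|_\infty$. We write $\mu(F)$ for the mean, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{TV}$ for total variation distance. The smooth functions with compact support form the set $C_c^\infty$.

### 2.2 Setup

The vectors $(X_t,Y_{1,t},Y_{2,t})\in[0,1]^d\times[0,1]^2$, $t=1,\dots,n$, are i.i.d., and $F^i(\cdot,x)$ is the cdf of $Y_{i,t}$ given $X_t=x$. A policy $\pi$ chooses $\pi_t\in\{1,2\}$ from $X_t$ and the past, and then observes $Y_{\pi_t,t}$. It may depend on $n$ and may be randomized.

Given a functional $\mathsf T:D_{cdf}\to\mathbb R$, the *value* of treatment $i$ at $x$ is $v_i(x):=\mathsf T(F^i(\cdot,x))$. The regret and the number of suboptimal assignments are

$$R_n(\pi)=\sum_{t=1}^n\Big[\max_i v_i(X_t)-v_{\pi_t}(X_t)\Big],\qquad S_n(\pi)=\sum_{t=1}^n 1\Big\{v_{\pi_t}(X_t)<\max_i v_i(X_t)\Big\}.$$

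Fix a convex set $\mathscr D\subseteq D_{cdf}$. The first two assumptions are those of KPV.

**Assumption 2.1.** *There is a $C$ such that $|\mathsf T(F)-\mathsf T(G)|\le C\|F-G\|_\infty$ for all $F\in\mathscr D$ and $G\in D_{cdf}$. Evaluated at an empirical cdf, $\mathsf T$ is a Borel function of the sample.*

**Assumption 2.2.** *The density of $X_t$ lies between two fixed positive constants. Every $F^i(\cdot,x)$ belongs to $\mathscr D$, and for given $\gamma\in(0,1]$ and $L>0$,*

$$\|F^i(\cdot,x)-F^i(\cdot,x')\|_\infty\le L\|x-x'\|^\gamma\quad\text{for all } i,x,x'.$$

Under these assumptions the FSA policy has expected regret $O(n^{1-\varrho}\sqrt{\log n})$ (KPV, Corollary 4.5; see also Kock, Preinerstorfer and Veliyev, 2020). We add the following restriction.

**Assumption 2.3.** *The functions $v_1$ and $v_2$ are constant.*

The lower bounds require the following property of $\mathsf T$ and $\mathscr D$.

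**Assumption 2.4.** *There is a $C_1\ge1$ with the following property. For every $\varphi\in C_c^\infty(\mathbb R)$ and $B\ge1$ there are $a\ne0$, $a'\in\mathbb R$ and $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, one can find*

- *a cdf $F_0\in D_{cdf}$ and Borel functions $g_1,g_2$ with $|g_j|\le C_1$ and $\int g_j\,dF_0=0$, and*
- *numbers $v\in\mathbb R$ and $\kappa\in[-C_1,C_1]$,*

*for which $dF_u:=(1+u_1g_1+u_2g_2)\,dF_0$ defines a member of $\mathscr D$ with*

$$\mathsf T(F_u)=v+\frac{u_2-\varepsilon f(u_1/\varepsilon)}{1+\kappa u_1},\qquad f(y):=a\varphi(y)+a'y^2,\tag{1}$$

*whenever $|u_1|\le B\varepsilon$ and $|u_2|\le 1/(4C_1)$.*

**Remark 2.5.** Assumption 2.4 says that, in a suitable plane of distributions, the level curves of $\mathsf T$ can have a prescribed shape at any small scale. The term $a'y^2$ allows for curves that must be convex or concave, and $\kappa$ allows for ratios. If $\mathsf T$ satisfies the assumption, so does $-\mathsf T$: change the signs of $g_2,v,a,a'$. Hence it does not matter whether the target is maximized or minimized.

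## 3 Bounds on maximal regret

We first record two cases in which constant values remove the curse of dimensionality.

**Proposition 3.1.** *Let Assumptions 2.1–2.3 hold. Suppose that $\mathsf T=\mu$, or that for each $i$ all $F^i(\cdot,x)$ are mixtures of the same two, possibly unknown, cdfs. Then the FSA policy that ignores covariates has expected regret $O(\sqrt{n\log n})$, uniformly over these distributions.*

In both cases pooling individuals preserves the value. In general it does not. If outcomes are uniform on an interval of fixed length whose location varies with $x$, the mean absolute deviation is the same for every $x$ but is larger in the pooled population. The next theorem shows that even the best use of the covariates may fail to recover any of the gain in the exponent.

**Theorem 3.2.** *Let Assumption 2.4 hold, and fix $d\in\mathbb N$, $\gamma\in(0,1]$, $L>0$ and $\eta>0$. For all sufficiently large $n$ there is a finite set $\mathcal S_n$ of distributions satisfying Assumptions 2.2 and 2.3 such that*

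$$\inf_\pi\max_{\mathcal S_n}\mathbb E[R_n(\pi)]\ge n^{1-\varrho-\eta}.$$

*Throughout $\mathcal S_n$, the covariates are uniform, $F^2$ is one cdf that does not depend on $x$, and $v_1$ takes one of two values. All conditional cdfs are mixtures of the same three cdfs.*

Under Assumptions 2.1 and 2.4, the minimax regret is therefore $n^{1-\varrho+o(1)}$ both with and without Assumption 2.3, and the FSA policy attains this exponent. The set $\mathcal S_n$ is chosen before the policy. The policy maker may thus know the three cdfs and both candidates for $v_1$.

We do not determine the factor $n^{o(1)}$. The domain $\mathscr D$ also matters. For the Schutz coefficient our distributions put fixed mass on a shrinking interval. For the headcount ratio their densities are bounded above and below, but are not smooth uniformly in $n$.

### 3.1 The margin condition and suboptimal assignments

KPV obtain stronger guarantees if, for some $\alpha\in(0,1)$,

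$$\mathbb P\big(0<|v_1(X_t)-v_2(X_t)|\le w\big)\le C_0w^\alpha\quad\text{for all }w\in[0,1].\tag{2}$$

Their Theorems 4.7 and 4.8 bound $\mathbb E[R_n]$ by $n^{1-\varrho(1+\alpha)}$ and $\mathbb E[S_n]$ by $n^{1-\varrho\alpha}$, up to constants and logarithmic factors. If both values are constant, (2) excludes small nonzero gaps. We therefore let the value of the known treatment vary.

**Theorem 3.3.** *Let Assumption 2.4 hold, and fix $d\in\mathbb N$, $\gamma\in(0,1]$, $L>0$ and $\alpha\in(0,1)$. There is a $C_0$ such that, for every $\eta>0$ and all sufficiently large $n$, some finite set $\mathcal S_n$ of distributions satisfying Assumption 2.2 and (2) has*

$$\inf_\pi\max_{\mathcal S_n}\mathbb E[R_n(\pi)]\ge n^{1-\varrho(1+\alpha)-\eta},\qquad \inf_\pi\max_{\mathcal S_n}\mathbb E[S_n(\pi)]\ge n^{1-\varrho\alpha-\eta}.$$

*In every member of $\mathcal S_n$ the covariates are uniform and $v_1$ is constant. The map $x\mapsto F^2(\cdot,x)$ is the same in all members.*

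Here the optimal rule depends on one unknown scalar, as in the one-armed problem of Goldenshluger and Zeevi (2009). The exponents are nevertheless those of the fully nonparametric problem.

### 3.2 Three possible outcomes

For the measures in Appendix A, the three mixed cdfs depend on $n$. For a suitable functional they can be fixed point masses.

**Theorem 3.4.** *There is a functional $\mathsf T$, Lipschitz with constant $2$ on all of $D_{cdf}$, for which the conclusions of Theorems 3.2 and 3.3 hold for all $d,\gamma,L,\alpha$ as there, with $\mathscr D$ the set of cdfs supported on $\{0,1/2,1\}$.*

By Proposition 3.1, no such functional exists for binary outcomes.

## 4 Testing and estimating a constant value

We now consider a single treatment and $n$ i.i.d. observations of $(X,Y)$. Assumption 2.2 is understood for this treatment alone.

**Theorem 4.1.** *Let Assumption 2.4 hold, and fix $d\in\mathbb N$, $\gamma\in(0,1]$, $L>0$ and $\eta>0$. For all sufficiently large $n$ there are three cdfs, numbers $v$ and $\Delta_n\in[n^{-\varrho-\eta},n^{-\varrho}]$, and finitely supported priors $\Pi_+,\Pi_-$ on distributions of $(X,Y)$ with the following properties.*

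1. *In every distribution in the support of $\Pi_\pm$, $X$ is uniform and Assumption 2.2 holds. For every $x$, the cdf $F(\cdot,x)$ is a mixture of the three cdfs and $\mathsf T(F(\cdot,x))=v\pm\Delta_n$.*
2. *The mixtures $\mathbb M_\pm:=\int\mathbb P^{\otimes n}\,d\Pi_\pm(\mathbb P)$ satisfy $\mathrm{TV}(\mathbb M_+,\mathbb M_-)\to0$.*

**Corollary 4.2.** *Let Assumptions 2.1 and 2.4 hold. Over the distributions that satisfy Assumption 2.2 and have a constant value, the minimax expected absolute error for estimating that value is $n^{-\varrho+o(1)}$.*

For $d=\gamma=1$ and $\mathscr D=D_{cdf}$, a constant conditional variance can thus be estimated at rate $n^{-1/2}$, while a constant conditional mean absolute deviation has rate $n^{-1/3+o(1)}$.

To prove Theorem 4.1 we construct two continuous random maps from $\mathbb R^d$ into two disjoint level curves. Both have a finite range of dependence, and their joint moments up to order $k$ almost agree.

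The curve is designed to contain $k+1$ consecutive copies of a deformed part of itself. Near the boundary of a box we place $k+1$ layers, and in each layer the map either waits or advances by one copy. The resulting map is affine in these binary choices. If it waited in every layer, the same affine formula would put it on the deformed curve. That choice is not available, but polynomials of degree $k$ cannot distinguish it from an alternating sum of the others. A second alternating sum, over shifted grids, removes the effect of the box boundaries. Finally, we replace the signed weights by probabilities, with an error of arbitrarily high order.

## A Inequality, welfare and poverty measures satisfying Assumption 2.4

Consider the relative poverty line

$$\mathsf z(F)=(1-\delta)z_0+\delta\,\mathsf m(F),\qquad z_0\in[0,1),\quad\delta\in(0,1],$$

where $\mathsf m$ is the mean or the median. Put $z_*:=(1-\delta)z_0+\delta/2\in(0,1)$ and

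$$\Gamma(F):=\int(\mathsf z(F)-y)_+\,dF(y)=\int_0^{\mathsf z(F)}F(y)\,dy.$$

The poverty gap is $\Gamma/\mathsf z$, with $0/0:=0$. If $\mathsf m=\mu$ and $\delta=1$, then $\Gamma$ is the absolute Schutz coefficient $\mathsf S_{abs}(F)=\frac12\int|y-\mu(F)|\,dF(y)$, and $\Gamma/\mathsf z$ is the relative Schutz coefficient.

**Lemma A.1.** *Assumptions 2.1 and 2.4 hold for $\mathsf S_{abs}$ and for the welfare measure $\mu-\mathsf S_{abs}$, with $\mathscr D=D_{cdf}$. If $\mathsf m=\mu$, they hold for $\Gamma/\mathsf z$ with $\mathscr D=\{F\in D_{cdf}:\mu(F)\ge1/4\}$.*

**Lemma A.2.** *Let $\mathscr D$ consist of the continuous cdfs in $D_{cdf}$ that have a right derivative in $[1/2,2]$ throughout $(0,1)$. Let $\mathsf m$ be the mean, or let it be the median and $z_*\ne1/2$. Then Assumptions 2.1 and 2.4 hold for the headcount ratio $F\mapsto F(\mathsf z(F))$.*

Lemma A.2 includes the share of the population below 60% of the median.

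## B Proofs for Appendix A

The measurability requirement in Assumption 2.1 is immediate for all these functionals.

**Proof of Lemma A.1.** Here $\mathsf m=\mu$. The functionals $\mu$ and $\mathsf z$ are $1$-Lipschitz, so $\Gamma$ is $2$-Lipschitz. Since $0\le\Gamma/\mathsf z\le1$, the ratios at $F$ and $G$ differ by at most $3\|F-G\|_\infty/\mathsf z(F)$. If $\mu(F)\ge1/4$, then $\mathsf z(F)\ge\delta/4$. This proves Assumption 2.1.

Fix a distribution $G_*$ with mean $1/2$ whose support is $\{0,\,z_*/2,\,z_*,\,(1+z_*)/2,\,1\}$. One is obtained by giving small masses to the interior points and adjusting those at $0$ and $1$. Let $p_*$ be its mass at $z_*$, and $p_I$ its mass on $I:=\{0,z_*/2\}$.

Given $\varphi$ and $B$, enlarge $B$ so that $\varphi$ is supported in $(-B,B)$. Choose $b>0$ with $b|\varphi''|\le1$, and let $V$ have density $(1+b\varphi'')/(2B)$ on $[-B,B]$. Then $\mathbb EV=0$ and

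$$\mathbb E(y-V)_+=\frac B4+\frac y2+f_1(y),\qquad f_1(y):=\frac{y^2+2b\varphi(y)}{4B},\qquad |y|\le B.$$

Obtain $F_0$ from $G_*$ by replacing the atom at $z_*$ with $p_*$ times the law of $z_*+\varepsilon V$. Take $\varepsilon$ so small that $[z_*-B\varepsilon,z_*+B\varepsilon]$ contains none of the other four atoms.

Given numbers $\lambda_1,\lambda_2$, define $g_1,g_2$ to vanish off those four atoms and to satisfy

$$\int g_j\,dF_0=\int_Ig_j\,dF_0=0,\qquad \delta\int yg_j\,dF_0=1\{j=1\},\qquad-\int_Iyg_j\,dF_0=\lambda_j.$$

These equations prescribe the mass and first moment of $g_j\,dF_0$ on each of two pairs of atoms, so they have a unique solution. For bounded $\lambda_j$, the solution is bounded independently of $\varphi$, $B$ and $\varepsilon$.

We have $\mathsf z(F_u)=z_*+u_1$. With $\Gamma_\varepsilon:=\Gamma(G_*)+p_*\varepsilon B/4$, it follows for $|u_1|\le B\varepsilon$ that

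$$\Gamma(F_u)=\Gamma_\varepsilon+(p_I+p_*/2+\lambda_1)u_1+\lambda_2u_2+p_*\varepsilon f_1(u_1/\varepsilon).$$

We now choose the $\lambda_j$.

- For $\mathsf S_{abs}$, make the coefficient of $u_1$ zero and take $\lambda_2=1$. Then (1) holds with $f=-p_*f_1$ and $\kappa=0$.
- For $\mathsf S_{abs}-\mu$, make that coefficient one instead. Remark 2.5 then covers $\mu-\mathsf S_{abs}$.
- For $\Gamma/\mathsf z$, make it $v:=\Gamma_\varepsilon/z_*$ and take $\lambda_2=z_*$. Then (1) holds with $f=-p_*f_1/z_*$ and $\kappa=1/z_*$.

For $\varepsilon\le1/B$ the $\lambda_j$ are bounded independently of $\varphi$ and $B$, which determines $C_1$. For small $\varepsilon$ and $u$ in the required rectangle, $F_u$ is a cdf with mean at least $1/4$. ∎

**Proof of Lemma A.2.** For $F\in\mathscr D$ and $G\in D_{cdf}$ we have $|\mathsf m(F)-\mathsf m(G)|\le2\|F-G\|_\infty$ (KPV, Example C.3 and Lemmas C.9 and C.12). Since $F$ is $2$-Lipschitz, Assumption 2.1 holds with $C=5$.

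Fix $\chi_1,\chi_2\in C_c^\infty((0,1))$ with $\chi_1=0$ and $\chi_2=1$ near $z_*$. For the mean, require $\int\chi_1=1$ and $\int\chi_2=0$. For the median, require $\chi_1=1$ and $\chi_2=0$ near $1/2$. Choose $a>0$ with $a|\varphi'|\le1/10$, and on $[0,1]$ set

$$F_0(y)=y-a\varepsilon\varphi\Big(\frac{y-z_*}\varepsilon\Big)+b_\varepsilon\chi_1(y),\qquad F_u=F_0-\frac{u_1}\delta\chi_1+(u_2-u_1)\chi_2.$$

Here $b_\varepsilon=a\varepsilon^2\int\varphi$ for the mean, and $b_\varepsilon=0$ for the median.

For small $\varepsilon$ we have $F_0'\in[4/5,6/5]$. Hence $g_1=-(\chi_1'/\delta+\chi_2')/F_0'$ and $g_2=\chi_2'/F_0'$ are bounded by a $C_1$ that does not depend on $\varphi$ or $B$, and $F_u\in\mathscr D$ on the required rectangle. In both cases $\mathsf m(F_u)=1/2+u_1/\delta$, so $\mathsf z(F_u)=z_*+u_1$ and

$$F_u(\mathsf z(F_u))=z_*+u_2-a\varepsilon\varphi(u_1/\varepsilon).$$

This is (1) with $a'=\kappa=0$. ∎

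## C Random functions on two curves with almost equal moments

In this appendix, distances between sets and neighborhoods refer to the maximum norm.

**Proposition C.1.** *Let $d,k,A\in\mathbb N$. There are $B\ge1$, $c>0$, $\varphi\in C_c^\infty((-B,B))$ and a finite set $\mathcal P$ of functions on $[0,1]^d$ with the following property. For all $\tau\in(0,1]$ and $\kappa\in[-1,1]$ there are random functions $s_+,s_-:\mathbb R^d\to[-B,B]$ such that:*

*(a) Every realization is $B$-Lipschitz, and its restriction to any cube $j+[0,1]^d$, $j\in\mathbb Z^d$, is a translate of a member of $\mathcal P$.*

*(b) For each sign, the restrictions of $s_\pm$ to two sets at distance greater than $B$ are independent.*

*(c) Put $Z_\pm:=\big(s_\pm,\ \varphi(s_\pm)\pm c\tau(1+\kappa s_\pm)\big)$. For all $x_1,\dots,x_k\in\mathbb R^d$ and every monomial $P$ of degree at most $k$,*

$$\big|\mathbb EP(Z_+(x_1),\dots,Z_+(x_k))-\mathbb EP(Z_-(x_1),\dots,Z_-(x_k))\big|\le B\tau^{A+1}.$$

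### C.1 The curve

Fix a smooth $\psi_{1}$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$, and put $\psi_{-1}:=1-\psi_{1}$. Thus $\psi_e(y)=0$ whenever $ey\ge1$. A *bend* is a triple

$$\beta=(e,\iota,m)\in\{-1,1\}\times\{0,1\}\times\{0,\dots,k\},$$

and we write $\psi_\beta(y):=m\,y^\iota\psi_e(y)$.

**Lemma C.2.** *There are $\varphi\in C_c^\infty(\mathbb R)$ and $1=B_0<\dots<B_A$ with the following property. For every $r\in\{0,\dots,A-1\}$ and every bend $\beta=(e,\iota,m)$, there are $\ell=\ell_{r,\beta}\ge B_r+1$ and an $\ell$-periodic function $\tilde\varphi$ such that $B_r+(k+1)\ell\le B_{r+1}$ and*

$$\tilde\varphi(y)=\varphi(y)+\psi_\beta(y)\quad\text{if }|y|\le B_r,\tag{3}$$

$$\tilde\varphi(y)=\varphi(y)\quad\text{if }1\le ey\le B_r+(k+1)\ell.\tag{4}$$

*Proof.* We define $\varphi$ on growing intervals, beginning with $\varphi=0$ on $[-2,2]$. Treat the pairs $(r,\beta)$ in order of increasing $r$.

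Suppose $\varphi$ is fixed and smooth on $[-b,b]$, where $b\ge\max(B_r,2)$, and let $e=1$. Choose a smooth $\tilde\varphi$ of period $\ell=2b+1$ that equals $\varphi+\psi_\beta$ on $[-b,b]$. It agrees with $\varphi$ on $[1,b]$. We can therefore extend $\varphi$ smoothly by setting it equal to $\tilde\varphi$ on $[b,B_r+(k+1)\ell]$. For $e=-1$, extend to the left in the same way.

Next extend $\varphi$ smoothly to a larger symmetric interval and pass to the next pair. When all bends have been treated for $r$, let $B_{r+1}$ be the current $b$. At the end, extend $\varphi$ to a function with compact support. ∎

### C.2 Local moves

Put $p:=kd+1$. For $l=0,\dots,p-1$, *grid $l$* consists of the cubes $(l,\dots,l)+pj+[0,p)^d$, $j\in\mathbb Z^d$. For each such cube $Q$, choose a smooth $\chi_Q:\mathbb R^d\to[0,1]$ that is $0$ within distance $1/4$ of $\partial Q$ and $1$ at distance at least $1/2$ from $\partial Q$.

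A *frame* $\mathcal Q$ is a nonempty set of cubes from distinct grids whose intersection $R$ is nonempty. Let $U$ be the closed $1/2$-neighborhood of their union. Its diameter is at most $2p+1$. The function $\chi_{\mathcal Q}:=\prod_{Q\in\mathcal Q}\chi_Q$ equals $1$ outside $U$ and vanishes near $\partial R$.

Choose smooth $\vartheta_1,\dots,\vartheta_{k+1}:\mathbb R^d\to[0,1]$, supported in the interior of $R$, such that $\vartheta_j=1$ on the support of $\vartheta_{j+1}$ for $j\le k$, and $\vartheta_{k+1}=1$ on $R\cap\{\chi_{\mathcal Q}\ne0\}$. At every point, at most one $\vartheta_j$ lies strictly between $0$ and $1$. We make all these choices consistently under translations by $p\mathbb Z^d$.

A *move* $M$ is specified by a frame $\mathcal Q$, a bend $\beta=(e,\iota,m)$ and a nonzero $\sigma\in\{0,1\}^{k+1}$. It acts on $s:\mathbb R^d\to[-B_A,B_A]$ by

$$Ms:=s^{\mathcal Q}+e\,\ell_{r,\beta}\sum_{j=1}^{k+1}\sigma_j\vartheta_j,\qquad s^{\mathcal Q}:=e+(s-e)\chi_{\mathcal Q},$$

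where $r<A$ is the smallest index with $\sup_U|s|\le B_r$. If there is no such index, set $Ms:=s$.

A move reads and changes $s$ only on $U$. It preserves smoothness and the bound $B_A$, and

$$\sup|s|\le B_r\text{ and }r<A\quad\Longrightarrow\quad\sup|Ms|\le B_{r+1}.\tag{5}$$

By Lagrange interpolation there are $\omega_0,\dots,\omega_k$ with $\sum_m\omega_mq(m)=q'(0)$ for all polynomials $q$ of degree at most $k$. In particular $\sum_m\omega_m=0$. With $|\sigma|:=\sum_j\sigma_j$, give the move $M$ the weight

$$\nu_M:=(-1)^{|\mathcal Q|+|\sigma|}\omega_m\kappa^\iota.$$

Fix $x_1,\dots,x_k\in\mathbb R^d$. For a polynomial $P$ in $(y_1,z_1,\dots,y_k,z_k)$ and a map $Z:\mathbb R^d\to\mathbb R^2$, write $P(Z):=P(Z(x_1),\dots,Z(x_k))$. Put

$$Z^s:=(s,\varphi\circ s),\qquad D:=\sum_{i=1}^k(1+\kappa y_i)\frac{\partial}{\partial z_i}.$$

The operator $D$ does not increase degrees, and $\exp(tD)$ replaces each $z_i$ by $z_i+t(1+\kappa y_i)$.

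**Lemma C.3.** *If $\deg P\le k$ and $\sup|s|\le B_{A-1}$, then*

$$\sum_M\nu_M\big[P(Z^{Ms})-P(Z^s)\big]=(DP)(Z^s).$$

*Proof.* Only the finitely many frames whose set $U$ contains some $x_i$ contribute. For each frame the weights sum to zero, so the terms $P(Z^s)$ cancel.

*Step 1: The sum over $\sigma$.* Fix $\mathcal Q$ and $\beta$. Let $\ell$ and $\tilde\varphi$ correspond to the index $r$ used by the move, which does not depend on $\sigma$. Define

$$\tilde Z:=\big(s^{\mathcal Q},\ \varphi(s^{\mathcal Q})+1_R\,\psi_\beta(s^{\mathcal Q})\big),\qquad W_j:=\big(e\ell\vartheta_j,\ \tilde\varphi(e+e\ell\vartheta_j)-\tilde\varphi(e)\big).$$

We claim that for every nonzero $\sigma$,

$$Z^{Ms}=\tilde Z+\sum_j\sigma_jW_j.\tag{6}$$

The first coordinates agree by definition. For the second there are three cases.

- Outside $R$, all $\vartheta_j$ vanish, and both sides equal $\varphi(s^{\mathcal Q})$.
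- On $R\cap\{\chi_{\mathcal Q}\ne0\}$, all $\vartheta_j$ equal $1$, so $W_j=(e\ell,0)$ and $Ms=s^{\mathcal Q}+e\ell|\sigma|$. Since $|s^{\mathcal Q}|\le B_r$, $\ell\ge B_r+1$ and $|\sigma|\ge1$, this value lies in the range of (4). By periodicity and (3), $\varphi(Ms)=\tilde\varphi(s^{\mathcal Q})=\varphi(s^{\mathcal Q})+\psi_\beta(s^{\mathcal Q})$.
- On $R\cap\{\chi_{\mathcal Q}=0\}$, we have $s^{\mathcal Q}=e$ and $\psi_\beta(e)=0$. By (4), $\varphi(e)=\tilde\varphi(e)$ and $\varphi(Ms)=\tilde\varphi(e+e\ell\sum_j\sigma_j\vartheta_j)$. Periodicity removes every integer $\vartheta_j$ from both sides of (6). At most one index remains, and the identity holds for both values of its $\sigma_j$.

Thus (6) holds. A polynomial of degree at most $k$ has alternating sum zero over $\{0,1\}^{k+1}$. Applying this to $\sigma\mapsto P(\tilde Z+\sum_j\sigma_jW_j)$ gives

$$\sum_{\sigma\ne0}(-1)^{|\sigma|+1}P(Z^{Ms})=P(\tilde Z).$$

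*Step 2: The sum over $m$.* The quantity $P(\tilde Z)$ is a polynomial of degree at most $k$ in $m$. Summing it with weights $\omega_m$ gives

$$\sum_{i=1}^k1_R(x_i)\,J_i(s^{\mathcal Q}),\qquad J_i(s):=s(x_i)^\iota\,\psi_e(s(x_i))\,\frac{\partial P}{\partial z_i}(Z^s).$$

*Step 3: The sum over frames.* Fix $i$. Each grid has exactly one cube containing $x_i$. The frames with $x_i\in R$ therefore correspond to the nonempty sets of grids.

The points $x_1,\dots,x_k$ have $kd<p$ coordinates in total, and each coordinate is at distance less than $1/2$ from at most one integer. Hence there is a grid for which $\chi_Q(x_j)=1$ for all its cubes $Q$ and all $j$. Adding or removing this grid does not change $J_i(s^{\mathcal Q})$. With $s^\emptyset:=s$, the alternating sum over all sets of grids is therefore zero. That is,

$$\sum_{\mathcal Q:\,x_i\in R}(-1)^{|\mathcal Q|+1}J_i(s^{\mathcal Q})=J_i(s).$$

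Finally, sum over $i$, $e$ and $\iota$ with weights $\kappa^\iota$. Since $\psi_1+\psi_{-1}=1$, the result is $(DP)(Z^s)$. ∎

### C.3 Positive weights

Let $\mathbb A$ be the algebra of real polynomials in noncommuting variables $\xi_1,\dots,\xi_q$, modulo all words of length greater than $A$. The proof of the next lemma is Krener's (1974) maximal rank argument.

**Lemma C.4.** *There are $N\in\mathbb N$, indices $b_1,\dots,b_N\in\{1,\dots,q\}$, constants $c_*,C_*>0$ and $w\in[0,C_*]^N$ with the following property. Put $\Phi(w):=\exp(w_1\xi_{b_1})\cdots\exp(w_N\xi_{b_N})$. For every $\lambda\in[-c_*,c_*]^q$ there is a $w'\in[0,C_*]^N$ such that, in $\mathbb A$,*

$$\Phi(w')=\Phi(w)\exp\Big(\sum_b\lambda_b\xi_b\Big).$$

*Proof.* Choose $N$, the indices and $w\in(0,\infty)^N$ to maximize the rank of the derivative of $\Phi$ at $w$. This is possible because $\mathbb A$ has finite dimension. The rank is then constant near $w$. Hence $\Phi$ maps a small bounded neighborhood $O\subset(0,\infty)^N$ of $w$ onto a submanifold $\mathcal N$ of $\mathbb A$.

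For $g=\Phi(w'')$ with $w''\in O$, every vector $g\xi_b$ is tangent to $\mathcal N$. Otherwise the map $(w,t)\mapsto\Phi(w)\exp(t\xi_b)$ would have larger rank at $(w'',0)$, and hence at $(w'',t)$ for small $t>0$.

Thus the vector field $g\mapsto g\sum_b\lambda_b\xi_b$ is tangent to $\mathcal N$. Its integral curve $\Phi(w)\exp(t\sum_b\lambda_b\xi_b)$ remains in $\mathcal N$ for $0\le t\le c_*$. By compactness, one $c_*>0$ works for all $\lambda\in[-1,1]^q$. ∎

### C.4 Proof of Proposition C.1

*Step 1: The random functions.* Divide the moves into their finitely many classes under translation by $4p\mathbb Z^d$, numbered $b=1,\dots,q$. Moves in class $b$ have disjoint sets $U$, so they commute. They also have a common weight $\nu_b$.

Take $w$ from Lemma C.4. Choose $c>0$ with $2c\max_m|\omega_m|\le c_*$, and let $w'$ correspond to $\lambda_b=2c\nu_b$.

Construct $s_+$ from the zero function in $N$ rounds. In round $i$, apply each move of class $b_i$ a number of times distributed as $\min\{\mathrm{Poisson}(\tau w_i),A\}$. All counts are independent. Construct $s_-$ in the same way from $w'$.

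The restriction of the result to a set $E$ depends only on the counts of moves whose set $U$ lies in the closed $N(2p+1)$-neighborhood of $E$. This proves (b). The counts are bounded and the construction is periodic, so only finitely many restrictions to unit cubes can occur, up to translation. They are smooth, and their list does not depend on $\tau$ or $\kappa$. This proves (a).

*Step 2: Expansion of the moments.* Fix $x_1,\dots,x_k$, and discard all moves whose set $U$ does not lie in the closed $N(2p+1)$-neighborhood of these points. This changes neither the values at the points nor the sum in Lemma C.3. The number of remaining moves is bounded independently of the points, so the error terms below are uniform in the points and in $\kappa$.

Let $\mathcal F$ be the set of functions reachable from $0$ by finitely many of the remaining moves. On the bounded functions $G:\mathcal F\to\mathbb R$, define the bounded operators

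$$\mathcal L_bG(s):=\sum_{M\text{ in class }b}[G(Ms)-G(s)],\qquad\mathcal L:=\sum_b\nu_b\mathcal L_b.$$

Some Poisson count exceeds $A$ only with probability $O(\tau^{A+1})$. Hence

$$\mathbb EG(s_+)=\big[\exp(\tau w_1\mathcal L_{b_1})\cdots\exp(\tau w_N\mathcal L_{b_N})G\big](0)+O(\tau^{A+1}\sup|G|),\tag{7}$$

and likewise for $s_-$ and $w'$.

Let $\Phi_j$ be the part of $\Phi(w)$ of degree $j$, evaluated at the operators $\mathcal L_b$. Take $G(s)=P(Z^s)$, where $P$ has degree at most $k$ and bounded coefficients. Lemma C.4 gives

$$\mathbb EP(Z^{s_-})=\sum_{j+r\le A}\tau^{j+r}\frac{(2c)^r}{r!}\big[\Phi_j\mathcal L^rG\big](0)+O(\tau^{A+1}).\tag{8}$$

*Step 3: Replacing $\mathcal L$ by $D$.* For $0\le r\le A$,

$$\mathcal L^rG(s)=(D^rP)(Z^s)\quad\text{whenever }\sup|s|\le B_{A-r}.$$

This follows by induction on $r$. By (5), the statement for $r-1$ applies at $s$ and at every $Ms$, and Lemma C.3 then applies to $D^{r-1}P$.

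The number $[\Phi_j\mathcal L^rG](0)$ involves $\mathcal L^rG$ only at functions reached by at most $j$ moves. These are bounded by $B_j\le B_{A-r}$. We may therefore replace $\mathcal L^rG$ by $s\mapsto(D^rP)(Z^s)$ in (8). Comparing with (7) gives

$$\mathbb EP(Z^{s_-})=\mathbb E\big(\exp(2c\tau D)P\big)(Z^{s_+})+O(\tau^{A+1}).$$

Apply this with $\exp(-c\tau D)P$ in place of $P$. Taking $B$ large enough proves (c). ∎

## D Proofs of the results in Sections 3 and 4

### D.1 Proof of Theorem 4.1

*Step 1: The priors.* Put $\zeta:=\eta/4$, $k:=\lceil1/\zeta\rceil$ and $A:=k^2$. Apply Proposition C.1 with $2k$ in place of $k$, and apply Assumption 2.4 to the resulting $\varphi$ and $B$. Set

$$h:=1/\lceil n^{1/(2\gamma+d)}\rceil,\qquad\tau:=n^{-\zeta},$$

and let $\varepsilon$ be the largest power of $2$ not exceeding $n^{-\varrho-2\zeta}$. Then

$$nh^d\varepsilon^2\le n^{-4\zeta},\qquad\varepsilon\le n^{-2\zeta},\qquad\varepsilon h^{-\gamma}\to0.\tag{9}$$

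Let $n$ be large. Take $F_0,g_1,g_2,v,\kappa$ from Assumption 2.4. Take $s_\pm$ and $Z_\pm=(s_\pm,Z_{\pm,2})$ from Proposition C.1, with $\kappa\varepsilon\in[-1,1]$ in place of $\kappa$. Define

$$u_\pm(x):=\varepsilon\big(s_\pm,\ aZ_{\pm,2}+a's_\pm^2\big)(x/h).$$

Under $\Pi_\pm$, let $X$ be uniform and $F(\cdot,x):=F_{u_\pm(x)}$. The priors have finite support by (a).

For large $n$, every $u=u_\pm(x)$ lies in the rectangle of Assumption 2.4. Moreover,

$$u_2-\varepsilon f(u_1/\varepsilon)=\pm ac\varepsilon\tau(1+\kappa u_1).$$

By (1) the value is exactly $v\pm ac\varepsilon\tau$ at every $x$. Exchange the two labels if $a<0$. The number $\Delta_n:=|a|c\varepsilon\tau$ is of order $n^{-\varrho-3\zeta}$, so it eventually lies in the stated interval.

By (a),

$$\|F(\cdot,x)-F(\cdot,x')\|_\infty\le O(\varepsilon)\min\{1,\|x-x'\|/h\}\le O(\varepsilon h^{-\gamma})\|x-x'\|^\gamma.$$

Thus Assumption 2.2 holds for large $n$. The three points $(1/C_1,0)$ and $(-1/(2C_1),\pm1/(2C_1))$ define cdfs $F_u$, and their triangle contains the rectangle for small $\varepsilon$. This proves part 1.

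*Step 2: A likely set of samples.* Write $g=(g_1,g_2)$. For a fixed sample and $z\in\mathbb C$, put

$$\Lambda_\pm(z):=\mathbb E\prod_{t=1}^n\big(1+z\langle u_\pm(X_t),g(Y_t)\rangle\big),$$

where the expectation is over $u_\pm$ only. Then $\Lambda_\pm(1)$ is the density of $\mathbb M_\pm$ with respect to $(\mathrm{Unif}[0,1]^d\otimes F_0)^{\otimes n}$.

Partition $[0,1]^d$ into $h^{-d}$ cells of side $h$. On each cell, $u_+$ and $u_-$ together have at most $2|\mathcal P|$ possible restrictions. Let $\mathcal G$ be the set of samples such that, for every cell $Q$ and every such restriction $u$,

$$\Big|\sum_{t:X_t\in Q}\langle u(X_t),g(Y_t)\rangle\Big|\le n^{-\zeta},\qquad\sum_{t:X_t\in Q}\langle u(X_t),g(Y_t)\rangle^2\le n^{-2\zeta}.\tag{10}$$

Fix a distribution in the support of either prior. By (9) and $\int g\,dF_0=0$, the first sum has mean and variance $O(n^{-4\zeta})$, and its terms are $O(n^{-2\zeta})$. The second has mean $O(n^{-4\zeta})$ and variance $O(n^{-8\zeta})$, and its terms are $O(n^{-4\zeta})$.

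By Bernstein's inequality, each condition fails with probability at most $2\exp(-c'n^\zeta)$ for some $c'>0$. There are $O(n)$ conditions, so $\mathbb M_\pm(\mathcal G)\to1$.

*Step 3: A disc without zeros.* Fix a sample in $\mathcal G$, a sign, and $|z|\le c_1n^\zeta$, where $c_1\in(0,1/2]$ is chosen below. For each cell put

$$V_Q:=\prod_{t:X_t\in Q}\big(1+z\langle u_\pm(X_t),g(Y_t)\rangle\big)-1.$$

For $|y|\le1/2$ we have $|\log(1+y)-y|\le|y|^2$. Hence (10) gives $|V_Q|\le\exp(2c_1)-1\le4c_1$ for every realization of $u_\pm$.

Call two distinct cells adjacent if their distance in the maximum norm is at most $Bh$. The degrees in this graph are bounded by some $m\ge1$ independent of $n$. For a set $J$ of cells put $E(J):=\mathbb E\prod_{Q\in J}(1+V_Q)$. We prove by induction on $|J|$ that

$$|E(J)|\ge\tfrac12|E(J\setminus\{Q\})|>0\quad\text{for all }Q\in J.\tag{11}$$

Expand the product over subsets of $J$, and group the subsets containing $Q$ by their connected component $I$ containing $Q$. Let $\bar I$ consist of $I$ and its neighbors. By (b),

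$$E(J)-E(J\setminus\{Q\})=\sum_I\mathbb E\Big[\prod_{Q'\in I}V_{Q'}\Big]\,E(J\setminus\bar I).$$

The induction hypothesis gives $|E(J\setminus\bar I)|\le2^{(m+1)|I|}|E(J\setminus\{Q\})|$. There are at most $m^{2r}$ connected sets of size $r$ containing $Q$, as one sees by walking around a spanning tree. The right side is therefore at most

$$|E(J\setminus\{Q\})|\sum_{r\ge1}\big(4c_1m^22^{m+1}\big)^r$$

in modulus. Choosing $4c_1m^22^{m+1}=1/3$ proves (11). Taking $J$ to be the set of all cells shows that $\Lambda_\pm$ has no zero with $|z|\le c_1n^\zeta$.

*Step 4: Comparison of the likelihoods.* On $\mathcal G$ we can thus write

$$\Lambda_\pm(z)=\prod_{i=1}^n(1-\lambda_{\pm,i}z),\qquad|\lambda_{\pm,i}|\le(c_1n^\zeta)^{-1}.$$

With $p_{\pm,r}:=\sum_i\lambda_{\pm,i}^r$, we have $\log\Lambda_\pm(1)=-\sum_{r\ge1}p_{\pm,r}/r$. The terms with $r>k$ contribute $O(n^{1-\zeta(k+1)})=O(n^{-\zeta})$.

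For $j\le k$, the coefficient of $z^j$ in $\Lambda_\pm$ is a sum of at most $n^j$ expectations. Each is the expectation of a polynomial of degree at most $2k$, with bounded coefficients, in the values of $Z_\pm$ at $j$ points. The polynomials are the same for both signs. The coefficient is therefore $O(n^j)$, and by (c) its two versions differ by $O(n^j\tau^{A+1})$.

By Newton's identities, $p_{\pm,r}$ is a fixed polynomial in the first $r$ coefficients. It is homogeneous of degree $r$ when the $j$th coefficient has weight $j$. Hence, for $r\le k$,

$$|p_{+,r}-p_{-,r}|=O(n^k\tau^{A+1})=O(n^{k-\zeta(k^2+1)})=O(n^{-\zeta}).$$

It follows that $\Lambda_-(1)/\Lambda_+(1)\to1$ uniformly on $\mathcal G$. Finally,

$$\mathrm{TV}(\mathbb M_+,\mathbb M_-)\le\mathbb M_+(\mathcal G^c)+\sup_{\mathcal G}\big|1-\Lambda_-(1)/\Lambda_+(1)\big|\to0.\qquad∎$$

### D.2 Proofs of the remaining results

**Proof of Proposition 3.1.** For the mean, the marginal cdf of $Y_{i,t}$ has value $v_i$, and Assumption 2.1 holds with $D_{cdf}$ in place of $\mathscr D$.

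In the second case write $F^i(\cdot,x)=H+w(x)(H'-H)$. We may suppose $H\ne H'$, so that $w$ is continuous by Assumption 2.2. Then $\mathbb Ew(X_t)=w(x_0)$ for some $x_0$. The marginal cdf is thus $F^i(\cdot,x_0)$, which lies in $\mathscr D$ and has value $v_i$.

In both cases $R_n$ equals the regret of the problem without covariates, and Theorem 3.1 of KPV gives the bound. ∎

**Proof of Theorem 3.2.** Apply Theorem 4.1, with $\eta/2$ in place of $\eta$, to treatment 1. Let $Y_{2,t}$ be independent of $(X_t,Y_{1,t})$, with cdf $F_{(0,\varepsilon f(0))}$. Its value is $v$. Let $\mathcal S_n$ consist of the resulting distributions.

Revealing both outcomes of every individual, and the randomization, leaves the total variation distance between the two mixtures unchanged. For large $n$ this distance is at most $1/2$. Treatment 1 is best under $\Pi_+$, and treatment 2 under $\Pi_-$. For each $t$, the two probabilities of a wrong assignment therefore sum to at least $1/2$. The average of the two Bayes regrets is at least $n\Delta_n/4$, which eventually exceeds $n^{1-\varrho-\eta}$. ∎

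**Proof of Theorem 3.3.** Use the same priors for treatment 1. Let $Y_{2,t}$ be conditionally independent of $Y_{1,t}$ given $X_t$, with

$$F^2(\cdot,x)=F_{(0,\ \varepsilon f(0)+c_2x_1^{1/\alpha})},\qquad c_2:=\min\{1/8,\alpha L\}/C_1.$$

Here $x_1$ is the first coordinate of $x$. The function $x_1^{1/\alpha}$ is $(1/\alpha)$-Lipschitz on $[0,1]$, so Assumption 2.2 holds for large $n$. By (1), $v_2(x)=v+c_2x_1^{1/\alpha}$.

Since $y\mapsto y^\alpha$ is subadditive, $c_2x_1^{1/\alpha}$ falls in any interval of length $2w$ with probability at most $(2w/c_2)^\alpha$. Hence (2) holds with $C_0=(2/c_2)^\alpha$, which does not depend on $\eta$.

The set $E_n:=\{x:c_2x_1^{1/\alpha}\le\Delta_n/2\}$ has measure $|E_n|=(\Delta_n/(2c_2))^\alpha$ for large $n$. On $E_n$ the best treatment differs between the two priors, and the gap is at least $\Delta_n/2$.

Under either mixture, $X_t$ is uniform and independent of the past. Given $X_t\in E_n$, the two error probabilities therefore sum to at least $1/2$. Averaged over the priors,

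$$\mathbb E[S_n]\ge n|E_n|/4,\qquad\mathbb E[R_n]\ge n|E_n|\Delta_n/8.$$

The result follows from $\Delta_n\ge n^{-\varrho-\eta/2}$ and $\alpha<1$. ∎

**Proof of Theorem 3.4.** The preceding proofs use Assumption 2.4 only for $\varepsilon=2^{-i}$ and for countably many pairs $(\varphi_j,B^{(j)})$, one for each triple $(d,k,A)$ in Proposition C.1.

Choose $i_j$ so large that $[1/4,1/3]$ contains pairwise disjoint open intervals $I_{j,i}$ of length $2B^{(j)}2^{-i}$, for all $j$ and all $i\ge i_j$. Denote their centers by $y_{j,i}$. Choose $a_j>0$ with $a_j|\varphi_j'|\le1$, and put

$$\Psi(y):=a_j2^{-i}\varphi_j\big(2^i(y-y_{j,i})\big)\quad\text{on }I_{j,i},$$

with $\Psi=0$ elsewhere. Then $\Psi$ is $1$-Lipschitz, so $\mathsf T(F):=F(1/2)-\Psi(F(0))$ is $2$-Lipschitz.

For $\varepsilon=2^{-i}$ with $i$ large, let $F_u$ be supported on $\{0,1/2,1\}$, with $F_u(0)=y_{j,i}+u_1$ and $F_u(1/2)=2/3+u_2$. All three masses of $F_0$ are at least $1/4$. Thus (1) holds with $C_1=4$, $v=2/3$, $a=a_j$ and $a'=\kappa=0$. ∎

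**Proof of Corollary 4.2.** By Theorem 4.1, every estimator has Bayes risk at least $\Delta_n(1-o(1))$ under the equal mixture of the two priors. This gives the lower bound.

For the upper bound, evaluate $\mathsf T$ at the empirical cdf of the $N_0$ outcomes whose covariates lie in one fixed cube of side $h=n^{-1/(2\gamma+d)}$. Use any fixed cdf if $N_0=0$. Compare this with $F(\cdot,x)\in\mathscr D$ for an $x$ in the cube. Assumptions 2.1 and 2.2 and the Dvoretzky–Kiefer–Wolfowitz inequality bound the expected error by

$$O\big(h^\gamma+\mathbb E(1+N_0)^{-1/2}\big)=O\big(h^\gamma+(nh^d)^{-1/2}\big)=O(n^{-\varrho}).\qquad∎$$
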